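\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\qed}{\unskip\nobreak\hfill$\Box$\par\addvspace{\medskipamount}}
\newenvironment{proof}{\par\addvspace{\medskipamount}\noindent{\it Proof}.}{\qed}
\newcommand{\pf}[1]{\par\addvspace{\bigskipamount}\noindent{\bf Proof of #1}.}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{{\cal F}}
\newcommand{\eps}{\varepsilon}

\title{A Skorokhod condition and smooth fit for the\\ constrained BSDEs of singular stochastic control}
\author{Claude}
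\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combined regular and singular control problems are represented by minimal supersolutions of BSDEs with a constraint on $Z$. We give conditions under which minimality can be replaced by a Skorokhod condition. The data are path-dependent, bounded and Lipschitz, the controls act in the range of the volatility, and the cost of singular control is bounded away from zero. Suppose that the dynamics have bounded second differences, the rewards are semiconvex, and both are Lipschitz under time changes. Then, before the final time, the increasing process is absolutely continuous and grows only when the constraint binds, and $Z$ is a locally H\"older continuous functional of the path. With a face-lifted terminal value, the resulting equation has a unique solution in an exponential integrability class, and this solution yields nearly optimal controls. The volatility may be degenerate, and the directions of control may depend on the path and need not commute. Examples show that semiconvexity and exponential integrability cannot simply be omitted.
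\end{abstract}

\section{Introduction}

This paper is about the control problem
\be\label{problem}
I=\sup_{\alpha,\beta}\E\left[\int_0^T f(t,X^{\alpha,\beta},\alpha_t)dt+\int_0^T g(t,X^{\alpha,\beta},\alpha_t)d\beta_t+h(X^{\alpha,\beta})\right]
\ee
with state equation
\be\label{dyn}
dX^{\alpha,\beta}_t=\mu(t,X^{\alpha,\beta},\alpha_t)dt+\nu(t,X^{\alpha,\beta},\alpha_t)d\beta_t+\sigma(t,X^{\alpha,\beta})dW_t,\quad X^{\alpha,\beta}_0=x_0.
\ee
Here $\alpha$ is a regular control, $\beta$ is a nondecreasing singular control, and all data may depend on the past of the state. Bouchard, Cheridito and Hu \cite{BCH} showed that if the controls act in the range of $\sigma$, then $I=Y_0$ for the minimal supersolution $(Y,Z,K)$ of a constrained BSDE
\be\label{cBSDE}
Y_t=h(X)+\int_t^T p(s,X,Z_s)ds+K_T-K_t-\int_t^T Z_sdW_s,\qquad q(t,X,Z_t)\le 0.
\ee
A related representation is due to Elie, Moreau and Possama\"i \cite{EMP}. Equations of this type originate in \cite{CKS,Peng}.

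Minimality is a comparison with all other supersolutions. It is hard to check on a candidate, and it does not tell the controller when to act. For a constraint on $Y$, it is equivalent to the Skorokhod condition that $K$ increases only when the constraint binds \cite{EKPPQ}. The counterpart for \eqref{cBSDE} would be
\be\label{skor}
\int_{[0,T)} q(t,X,Z_t)\,dK_t=0.
\ee
However, $Z$ is only defined $dt\times d\p$-almost everywhere. So \eqref{skor} has no meaning until one has more regularity of $K$ or $Z$.

The closest result we know is that of Bouchard, Elie and Moreau \cite{BEM}. For uniformly elliptic Markovian models with a bounded deterministic convex constraint, they prove that $K$ is continuous before $T$ and compute its final jump. They also discuss some non-Markovian extensions. In \cite{EMP}, the value of a path-dependent problem with deterministic directions of control is shown to be Lipschitz in the path and $1/2$-H\"older in time. Cases in which $K$ vanishes before $T$ are identified in \cite{CEK}. In a Markovian model, \eqref{skor} can be read off from second order regularity of a PDE with gradient constraint. Such regularity is known under ellipticity or concavity assumptions; see e.g. \cite{Evans,IK,SS,CQ}. For differentiability of solutions of path-dependent PDEs, see \cite{BLT}.

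We prove that, for smooth dynamics and semiconvex rewards that are Lipschitz under time changes, $K$ has a locally bounded density before $T$ and satisfies \eqref{skor}. Moreover, $Z_t=z(t,X)$ for a continuous functional $z$. This is a path-dependent form of the smooth fit principle of \cite{BSW}. We assume bounded data and costs bounded away from zero. We do not assume ellipticity, concavity, boundedness of the constraint set, or any commutation or smallness condition on $\nu$. For additive noise and constant directions and costs, the result on $K$ also holds for data that are merely Lipschitz in an integral norm.

Conversely, we show that \eqref{skor} implies minimality under an exponential integrability condition. Thus \eqref{cBSDE} becomes an equation with a unique solution. It also describes the controls: pushing fast whenever the constraint binds is nearly optimal, and under a continuity assumption, an optimal control pushes nowhere else.

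The proofs are probabilistic. The density of $K$ is the rate at which the controller loses value by waiting. We bound it through semiconvexity and a rescaling of time, two devices that we take from Krylov \cite{Krylov}. The idea that a semiconvex supersolution is regular in the directions of the noise is also classical \cite{Krylov,Lions}. The obstacle to using these methods here is that a perturbation of the state can be amplified by a factor $e^{L|\beta_T|}$, while the usual energy bound gives only one small exponential moment of $\beta_T$. The main step, Proposition \ref{prop:fuel}, shows that optimal controls of bounded speed have exponential moments of every order, uniformly in the speed.

Section \ref{sec:results} contains the assumptions, the results and two counterexamples. Section \ref{sec:proofs} contains the proofs.

\section{Results}\label{sec:results}

Let $W$ be an $n$-dimensional Brownian motion with augmented filtration $(\F_t)$, and let $A$ be a compact subset of a Euclidean space. As in \cite{BCH}, the supremum in \eqref{problem} runs over the set ${\cal A}$ of pairs in which $\alpha$ is predictable and $A$-valued, and $\beta$ is $l$-dimensional, adapted, continuous and componentwise nondecreasing, with $\beta_0=0$ and $\beta_T\in L^2$.

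For $x\in C^d:=C([0,T],\R^d)$ we write $\|x\|_t=\sup_{s\le t}|x_s|$ and $x^t=x_{\cdot\wedge t}$. The sum of the components of $b\in\R^l_+$ is $|b|_1$. We treat $g$ and $z$ as row vectors and denote the columns of $\nu$ by $\nu_i$. Conditions on $h$ are to be read with $t=T$. The following is assumed throughout.

\begin{assumption}\label{A}\rm\mbox{}
\begin{enumerate}
\item[(i)] $\mu(t,x,a)=\eta(t,x)+\sigma(t,x)\tilde\mu(t,x,a)$ and $\nu(t,x,a)=\sigma(t,x)\tilde\nu(t,x,a)$. The functions $\eta,\sigma,\tilde\mu,\tilde\nu,f,g,h$ are bounded, Borel measurable, non-anticipative and continuous in $a$.
\item[(ii)] Each $\phi\in\{\eta,\sigma,\mu,\nu_i,f,g_i,h\}$ satisfies $|\phi(t,x,a)-\phi(t,y,a)|\le L\|x-y\|_t$.
\item[(iii)] $g_i\le-c$ for all $i$ and a constant $c>0$.
\end{enumerate}
\end{assumption}

In \eqref{cBSDE}, $X$ is the solution of
\be\label{X}
dX_t=\eta(t,X)dt+\sigma(t,X)dW_t
\ee
with $X_0=x_0$, and
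$$
p(t,x,z)=\max_{a\in A}\{f(t,x,a)+z\tilde\mu(t,x,a)\},\qquad
q(t,x,z)=\max_{i\le l,\,a\in A}\{g_i(t,x,a)+z\tilde\nu_i(t,x,a)\}.
$$
A supersolution is a triplet $(Y,Z,K)$ that satisfies \eqref{cBSDE}, the constraint holding $dt\times d\p$-a.e. We require $Y$ and $K$ to be adapted and RCLL with square-integrable suprema, $K$ to be nondecreasing with $K_0=0$, and $Z$ to be predictable and in $L^2(dt\times d\p)$. A supersolution is minimal if its first component lies below that of every other one.

A {\it time change} is an absolutely continuous nondecreasing map $\tau$ of $[0,T]$ onto itself. Its size is $\Delta(\tau)=\int_0^T|\dot\tau(s)-1|ds$. Our main regularity assumption is the following.

\begin{assumption}\label{B}\rm\mbox{}
\begin{enumerate}
\item[(i)] The second difference $\phi(t,x+y,a)+\phi(t,x-y,a)-2\phi(t,x,a)$ has norm at most $L\|y\|_t^2$ for $\phi\in\{\sigma,\mu,\nu_i\}$. It is at least $-L\|y\|_t^2$ for $\phi\in\{f,g_i,h\}$.
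\item[(ii)] For each $\phi\in\{\sigma,\mu,\nu_i,f,g_i,h\}$ and every time change $\tau$,
$$|\phi(t,x\circ\tau,a)-\phi(\tau(t),x,a)|\le L\Delta(\tau).$$
\end{enumerate}
\end{assumption}

This holds for functions of $t$, $x_t$ and finitely many integrals $\int_0^t\varphi(x_s)ds$, if all functions involved are bounded in $C^2$, uniformly in $a$. The rewards may in addition depend in a nondecreasing way on running maxima $\max_{s\le t}\varphi(x_s)$. For additive noise there is an alternative that needs no smoothness.

\begin{assumption}\label{C}\rm
$\sigma$ depends on $t$ only, $\nu$ and $g$ are constant, and each $\phi\in\{\mu,f,h\}$ satisfies
$$|\phi(t,x,a)-\phi(t,y,a)|\le L\Big(|x_t-y_t|+\int_0^t|x_s-y_s|ds\Big).$$
\end{assumption}

To describe the final jump, consider the noiseless problem
$$
H(t,x)=\sup_{\alpha,b}\Big\{h(\bar X)+\int_t^Tg(s,\bar X,\alpha_s)b_sds\Big\}.
$$
Here $\alpha$ and $b$ are deterministic, $b$ is bounded and $\R^l_+$-valued, and
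\be\label{ode}
\bar X=x\mbox{ on }[0,t],\qquad d\bar X_s=\nu(s,\bar X,\alpha_s)b_sds\mbox{ on }[t,T].
\ee
We define the face-lift of $h$ by $\hat h(x)=\lim_{t\uparrow T}H(t,x)$. If $\nu,g$ are constant and $h(x)=h_0(x_T)$, this is the familiar $\sup_{b\in\R^l_+}\{h_0(x_T+\nu b)+gb\}$ of \cite{BCS,BEM}. In general, the endpoint moves along the curves \eqref{ode}, rather than along the straight lines used in \cite[Proposition 2.5]{BCH}.

\begin{theorem}\label{thm:K}
Let Assumption \ref{B} or Assumption \ref{C} hold. Put $k(t)=(T-t)^{-1/2}$ in the first case and $k(t)=1$ in the second. Then $\hat h(x)$ exists for every $x\in C^d$, and \eqref{cBSDE} has a minimal supersolution $(Y,Z,K)$. It satisfies
$$
K_t=\int_0^t\kappa_sds+(\hat h-h)(X)1_{\{t=T\}},
$$
where, for a constant $C$,
$$
0\le\kappa_t\le Ck(t),\qquad |Z_t|\le C,\qquad \kappa_t\,q(t,X,Z_t)=0\qquad dt\times d\p\mbox{-a.e.}
$$
\end{theorem}

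\begin{theorem}\label{thm:Z}
Under Assumption \ref{B}, one has $Z_t=z(t,X)$ $dt\times d\p$-a.e. for a bounded functional $z$ on $[0,T)\times C^d$ such that, for every $S<T$,
$$
|z(t,x)-z(s,y)|\le C_S\big(|t-s|+\|x^t-y^s\|_T\big)^{1/2},\qquad s,t\le S,\quad x,y\in C^d.
$$
\end{theorem}

For the converse, let $\xi$ be a bounded $\F_T$-measurable random variable. A {\it flat solution} with terminal value $\xi$ is a supersolution, with $\xi$ in place of $h(X)$, such that $dK_t=\kappa_tdt$ and $\kappa q=0$. In other words,
\be\label{flat}
\begin{gathered}
Y_t=\xi+\int_t^T\big(p(s,X,Z_s)+\kappa_s\big)ds-\int_t^TZ_sdW_s,\\
\kappa_t\ge0,\qquad q(t,X,Z_t)\le0,\qquad\kappa_t\,q(t,X,Z_t)=0.
\end{gathered}
\ee
We call it {\it tame} if $\kappa_t+|Z_t|\le k_0(t)+\zeta_t$ for a nonnegative deterministic $k_0\in L^1[0,T]$ and a nonnegative predictable $\zeta$ with
$$
\E\exp\Big(\lambda\int_0^T\zeta_t^2dt\Big)<\infty\quad\mbox{for all }\lambda>0.
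$$

\begin{theorem}\label{thm:U}
A tame flat solution is the minimal supersolution for its terminal value. In particular, under Assumption \ref{B} or \ref{C}, equation \eqref{flat} with $\xi=\hat h(X)$ has exactly one tame solution. On $[0,T)$, it coincides with the minimal supersolution of \eqref{cBSDE}.
\end{theorem}

Next we turn to the controls. Recall that $Y_0=I$ by \cite[Theorem 2.2]{BCH}; we use this only to interpret the following result. For $j\in\mathbb N$, define predictable processes $\alpha$ and $b$ by the following rule.
\begin{itemize}
\item If $q(t,X,Z_t)<0$, let $\alpha_t$ attain the maximum in $p(t,X,Z_t)$, and put $b_t=0$.
\item Otherwise, let $(i,\alpha_t)$ attain the maximum in $q(t,X,Z_t)$, and put $b_t=je_i$.
\end{itemize}
Let $\p^j$ be the Girsanov measure under which $W-\int(\tilde\mu+\tilde\nu b)dt$ is a Brownian motion. Under $\p^j$, the process $X$ is a weak solution of \eqref{dyn} with $d\beta_t=b_tdt$.

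\begin{theorem}\label{thm:control}\mbox{}
\begin{enumerate}
\item[{\rm(a)}] Under Assumption \ref{B}, this rule satisfies
$$
0\le Y_0-\E^{\p^j}\Big[\int_0^T\big(f(t,X,\alpha_t)+g(t,X,\alpha_t)b_t\big)dt+\hat h(X)\Big]\le\frac C{\sqrt j}.
$$
Under Assumption \ref{C}, the same holds with $C/j$ on the right.
\item[{\rm(b)}] Let Assumption \ref{B} hold, and let $\tilde\mu,\tilde\nu$ be continuous in $(t,x,a)$. If $(\alpha,\beta)\in{\cal A}$ has expected reward $Y_0$, then along $(t,X^{\alpha,\beta},\alpha_t)$, with $z=z(t,X^{\alpha,\beta})$, one has almost surely
$$
f+z\tilde\mu=p\quad dt\mbox{-a.e.}\qquad\mbox{and}\qquad g_i+z\tilde\nu_i=q=0\quad d\beta^i\mbox{-a.e.}
$$
\end{enumerate}
\end{theorem}

The law of $X^{\alpha,\beta}$ in (b) may be singular with respect to that of $X$. It is Theorem \ref{thm:Z} that allows us to evaluate $Z$ along it.

In the two examples below, $d=n=l=T=1$, $x_0=0$, $\sigma=1$ and $\eta=\mu=f=0$, so that $X=W$ and $p=0$.

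\begin{example}\label{ex:sing}\rm
Let $\nu=g=-1$ and $h(x)=-4\big((\max_tx_t)^+\wedge1\big)$. Write $\overline W_t=\max_{s\le t}W_s$. Until $\overline W$ reaches $1/2$, the minimal supersolution has $K_t=3\overline W_t$, and $q(t,X,Z_t)<0$ for almost every $t$. So $K$ is not absolutely continuous. Assumption \ref{B} holds except for the semiconvexity of $h$. Assumption \ref{C} holds except that $h$ is Lipschitz only in the supremum norm.
\end{example}

\begin{example}\label{ex:nonu}\rm
Let $\nu=1$, $g=-c$ and $h=0$. All three assumptions hold, and the minimal supersolution is zero. Nevertheless, there is a flat solution with terminal value $0$ such that
$$
Y_0=c,\qquad|Z|\le c,\qquad\E\exp\Big(\frac1{128c^2}\int_0^1\kappa_t^2dt\Big)<\infty.
$$
Since $c>0$ is arbitrary, no fixed value of $\lambda$ suffices in Theorem \ref{thm:U}.
\end{example}

We leave open whether $K$ is absolutely continuous in Markovian models with state-dependent volatility and merely Lipschitz data.

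\section{Proofs}\label{sec:proofs}

We write $C$ for constants that do not depend on $j$, the starting point $(t,x)$ or the time step $\delta$. Put $M=\sup|h|+T\sup|f|$, and for a continuous process $D$, let $[D]_r=(\E\|D\|_T^r)^{1/r}$.

\subsection*{Controls of bounded speed}

Following \cite{BCH}, set
$$
p^j(t,x,z)=\max_{a\in A,\,b\in[0,j]^l}\{f+z\tilde\mu+(g+z\tilde\nu)b\}(t,x,a).
$$
Then
\be\label{pj}
p^j\ge p,\qquad p^j=p\mbox{ on }\{q\le0\},\qquad p^j\ge jq-C(1+|z|).
\ee
Let $X^{t,x}$ equal $x$ on $[0,t]$ and solve \eqref{X} afterwards. Denote by $u^j(t,x)$ the value at time $t$ of the solution of the Lipschitz BSDE
\be\label{jBSDE}
Y_s=h(X^{t,x})+\int_s^Tp^j(r,X^{t,x},Z_r)dr-\int_s^TZ_rdW_r,\qquad t\le s\le T.
\ee
We use the standard existence, uniqueness and comparison results for such equations \cite{EPQ}.

A {\it system} started at $(t,x)$ consists of a filtered probability space, a Brownian motion $W$, progressive controls $\alpha$ in $A$ and $b$ in $[0,j]^l$, and the solution of \eqref{dyn} that equals $x$ on $[0,t]$, where $\beta_s=\int_t^sb_rdr$. We call $j$ its speed. Within a system we denote the state by $X$, and the reward by $J=\int_t^T(f+gb)ds+h(X)$.

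\begin{lemma}\label{lem:dpp}
The function $u^j$ is continuous. For every system of speed $j$,
$$
N_s=u^j(s,X)+\int_t^s(f+gb)dr,\qquad t\le s\le T,
$$
is a supermartingale. For every $(t,x)$, there is a system of speed $j$ for which $N$ is a martingale.
\end{lemma}

\begin{proof}
Put $\theta=\tilde\mu+\tilde\nu b$ and $\hat W=W+\int\theta ds$. Under an equivalent measure, $\hat W$ is a Brownian motion and $X$ solves \eqref{X} driven by $\hat W$. Let $(Y,Z)$ solve \eqref{jBSDE} driven by $\hat W$. Then
$$
dY_s+(f+gb)ds=\big(f+gb+Z_s\theta_s-p^j(s,X,Z_s)\big)ds+Z_sdW_s.
$$
The drift is nonpositive, and the stochastic integral is a martingale because the density has all moments. Conversely, start from $X^{t,x}$, choose measurable maximizers in $p^j$ and change the measure. This gives a system whose drift vanishes.

Hence $u^j(t,x)=\max\E J$, and $u^j$ is Lipschitz in $x$ with a constant depending on $j$. Conditioning on $\F_s$ and uniqueness for \eqref{jBSDE} give $Y_s=u^j(s,X)$ almost surely. For the system with vanishing drift, this yields $|u^j(t,x)-u^j(s,x^t)|\le C_j\sqrt{s-t}$. So $u^j$ is continuous, and the identity holds for all $s$ simultaneously.
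\end{proof}

We call a system {\it optimal} if $N$ is a martingale. Since $g\le0$ and $b=0$ is allowed,
$$|u^j(t,x)|\le\sup|h|+(T-t)\sup|f|\le M.$$
So $u^j$ increases to a bounded function $u$. Every optimal system satisfies $c\,\E|\beta_T|_1\le2M$.

\begin{lemma}\label{lem:gron}
Let $B$ be continuous, nondecreasing and adapted on $[t,T]$, with $B_t=0$. Let $D$ and $R$ be continuous adapted processes that agree on $[0,t]$ and satisfy
$$
D_s=R_s+\int_t^s\phi_v(dv+dB_v)+\int_t^s\psi_vdW_v,\qquad s\ge t,
$$
where $\phi,\psi$ are bounded and $|\phi_s|,|\psi_s|\le L\|D\|_s$. For every $r\ge1$, there are constants $C_r$ and $\lambda_r$, depending only on $r$, $L$, $T$ and the dimensions, such that
$$[D]_r\le C_r\,\E\big[e^{\lambda_rB_T}\big]\,[R]_{2r}.$$
\end{lemma}

\begin{proof}
We may assume $[R]_{2r}<\infty$. Let $\vartheta_m$ be the first time at which $s-t+B_s$ reaches $m\eps$, or $T$ if there is none. Let $a_m<\infty$ be the $L^{2r}$-norm of $\|D\|_{\vartheta_m}$. By the Burkholder--Davis--Gundy inequality,
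$$a_{m+1}\le a_m+2[R]_{2r}+C_r(\eps+\sqrt\eps)a_{m+1}.$$
Choose $\eps$ so that the last coefficient is at most $1/2$. Then $a_m\le5\cdot2^m[R]_{2r}$. Moreover,
$$\|D\|_T\le\sum_{m\ge0}\|D\|_{\vartheta_{m+1}}1_{\{T+B_T\ge m\eps\}}.$$
H\"older's inequality gives $[D]_r\le\sum_ma_{m+1}\p(T+B_T\ge m\eps)^{1/(2r)}$. Now apply the exponential Markov inequality with $\lambda_r=2r\eps^{-1}\log4$.
\end{proof}

\begin{lemma}\label{lem:mod}
There is a bounded modulus of continuity $\omega$, independent of $j$ and $t$, such that $|u^j(t,x)-u^j(t,y)|\le\omega(\|x-y\|_t)$.
\end{lemma}

\begin{proof}
Take an optimal system at $(t,x)$ and switch $b$ off when $|\beta|_1$ reaches a level $\Lambda$. Since $g\le0$, this lowers the expected reward by at most $2M\,\p(|\beta_T|_1\ge\Lambda)\le4M^2/(c\Lambda)$. Use the truncated control from $(t,y)$. By Lemma \ref{lem:gron},
$$u^j(t,x)-u^j(t,y)\le\frac{4M^2}{c\Lambda}+C_\Lambda\|x-y\|_t,$$
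with $C_\Lambda$ independent of $j$. Minimize over $\Lambda$ and recall that $|u^j|\le M$.
\end{proof}

We also need to compare a system with its noiseless version. Solve \eqref{ode} path by path with the controls of the system, and put
$$\Xi_s=\sup_{t\le r\le s}\Big|\int_t^r\mu\,dv+\int_t^r\sigma\,dW_v\Big|.$$
Then $\E\Xi_s^2\le C(s-t)$, and Gronwall's lemma gives
\be\label{noiseless}
\|X-\bar X\|_s\le e^{L|\beta_s|_1}\Xi_s,\qquad
\Big|\int_t^s\big(g(r,X,\alpha_r)-g(r,\bar X,\alpha_r)\big)b_rdr\Big|\le e^{L|\beta_s|_1}\Xi_s.
\ee

The next result is the main estimate. Over a short time the noise is small, so $N$ can hardly rise. If $N$ is a martingale, it can then hardly fall. But a large amount of singular control would make it fall.

\begin{proposition}\label{prop:fuel}
For every $\lambda>0$, there is a constant $C_\lambda$ such that $\E e^{\lambda|\beta_T|_1}\le C_\lambda$ for all optimal systems, whatever their speed and starting point.
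\end{proposition}

\begin{proof}
Put $\Lambda=(2M+1)/c$ and extend $\beta$ as a constant after $T$. Consider any system of speed $j$ started at $(t,x)$, and a stopping time $\varrho$ with $t\le\varrho\le(t+\delta)\wedge T$ and $|\beta_\varrho|_1\le\Lambda$. Define
$$\bar N_\varrho=u^j(\varrho,\bar X)+\int_t^\varrho g(r,\bar X,\alpha_r)b_rdr.$$
By Lemma \ref{lem:mod} and \eqref{noiseless},
$$|N_\varrho-\bar N_\varrho|\le\omega(e^{L\Lambda}\Xi_\varrho)+e^{L\Lambda}\Xi_\varrho+\delta\sup|f|.$$
Therefore
\be\label{NN}
\E|N_\varrho-\bar N_\varrho|\le\eps(\delta),
\ee
where $\eps(\delta)\to0$ as $\delta\to0$, and $\eps(\delta)$ does not depend on $j$, $(t,x)$ or the system.

If $\alpha$, $b$ and $\varrho$ are deterministic, then so is $\bar N_\varrho$. In this case, Lemma \ref{lem:dpp} and \eqref{NN} give
\be\label{det}
\bar N_\varrho\le u^j(t,x)+\eps(\delta).
\ee
This inequality concerns only the ODE \eqref{ode}, and it holds for all starting points, controls and times as above. It therefore holds path by path when these are random.

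Now take an optimal system and a stopping time $\vartheta$ with values in $[t,T]$. Let $\varrho$ be the first time after $\vartheta$ at which $|\beta-\beta_\vartheta|_1=\Lambda$, capped at $(\vartheta+\delta)\wedge T$. Start the ODE from $(\vartheta,X)$. The estimate \eqref{NN} holds conditionally on $\F_\vartheta$, because the moment bound for $\Xi$ does. Together with \eqref{det}, it gives
$$\E[(N_\varrho-N_\vartheta)^+\mid\F_\vartheta]\le2\eps(\delta).$$
Since $N$ is a martingale, the negative part obeys the same bound. On the event $\{|\beta_\varrho-\beta_\vartheta|_1=\Lambda\}$, one has $N_\varrho-N_\vartheta\le2M-c\Lambda=-1$. Hence
$$\p\big(|\beta_{\vartheta+\delta}-\beta_\vartheta|_1\ge\Lambda\mid\F_\vartheta\big)\le2\eps(\delta).$$
Applying this at the successive times at which $|\beta-\beta_s|_1$ reaches multiples of $\Lambda$, we obtain
$$\p\big(|\beta_{s+\delta}-\beta_s|_1\ge m\Lambda\mid\F_s\big)\le(2\eps(\delta))^m,\qquad m\in\mathbb N.$$
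Choose $\delta$ such that $2\eps(\delta)e^{\lambda\Lambda}\le1/2$. Then $\E[e^{\lambda|\beta_{s+\delta}-\beta_s|_1}\mid\F_s]\le2e^{\lambda\Lambda}$ for all $s$. The claim follows with $C_\lambda=(2e^{\lambda\Lambda})^{1+T/\delta}$.
\end{proof}

\begin{lemma}\label{lem:lip}
The solutions of \eqref{jBSDE} satisfy $|Z|\le C$, and
\begin{align}
|u^j(t,x)-u^j(t,y)|&\le C\|x-y\|_t,\label{lip}\\
\E u^j(t+\delta,X^{t,x})&\le u^j(t,x)+C\delta,\label{super}\\
|u(t,x)-H(t,x)|&\le C\sqrt{T-t}.\label{face}
\end{align}
\end{lemma}

\begin{proof}
Use an optimal control for $(t,x)$ from $(t,y)$, and let $D$ be the difference of the two states. Lemma \ref{lem:gron} and Proposition \ref{prop:fuel} give
\be\label{flow}
[D]_r\le C_r\|x-y\|_t\quad\mbox{for all }r\ge1.
\ee
The rewards differ by at most $C(1+|\beta_T|_1)\|D\|_T$. This proves \eqref{lip}.

In \eqref{jBSDE}, the conditional variance of $Y_{s+\delta}=u^j(s+\delta,X^{t,x})$ given $\F_s$ is therefore at most $C\delta$. It follows that
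$$
\E\Big[\int_s^{s+\delta}|Z_r|^2dr\,\Big|\,\F_s\Big]\le C\delta+C_j\delta\,\E\Big[\int_s^{s+\delta}(1+|Z_r|^2)dr\,\Big|\,\F_s\Big].
$$
Divide by $\delta$ and let $\delta\to0$. Lebesgue's differentiation theorem for $L^1(\p)$-valued functions gives $|Z|\le C$. Hence $p^j\ge p\ge-C$ along the solution, which proves \eqref{super}.

For \eqref{face}, apply \eqref{noiseless} to an optimal system. By Proposition \ref{prop:fuel},
$$u^j(t,x)\le H(t,x)+2\,\E\big[e^{L|\beta_T|_1}\Xi_T\big]+C(T-t)\le H(t,x)+C\sqrt{T-t}.$$
In the definition of $H$, it suffices to take controls with $c|\beta_T|_1\le2M$. Each of them has speed $j$ for large $j$, so \eqref{noiseless} also gives $u\ge H-C\sqrt{T-t}$.
\end{proof}

\subsection*{The cost of waiting}

\begin{lemma}\label{lem:semi}
Let Assumption \ref{B} hold. Then
\be\label{semi}
u^j(t,x+y)+u^j(t,x-y)-2u^j(t,x)\ge-C\|y\|_t^2.
\ee
Moreover, let $s<T$, and let $\tau$ be a time change that is affine on $[s,T]$ with slope $\gamma\in[1/2,2]$. Then
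\begin{align}
u^j(\tau(s),x)&\le u^j(s,x\circ\tau)+C\Delta(\tau)/(T-s),\label{tc1}\\
u^j(\tau(s),x)&\le u^{2j}(s,x\circ\tau)+C\Delta(\tau)/\sqrt{T-s}.\label{tc2}
\end{align}
\end{lemma}

\begin{proof}
Take an optimal system at $(t,x)$. Let $X^\pm$ and $J^\pm$ be the states and rewards obtained with the same control from $(t,x\pm y)$. Put
$$V=(X^+-X^-)/2,\qquad D=(X^++X^-)/2-X.$$
By \eqref{flow}, $[V]_r\le C_r\|y\|_t$ for all $r$. For $\phi\in\{\sigma,\mu,\nu_i\}$, suppressing time and control,
$$\tfrac12\big(\phi(X^+)+\phi(X^-)\big)-\phi(X)=\phi(X+D)-\phi(X)+e^\phi,\qquad|e^\phi|\le L\|V\|_T^2.$$
So Lemma \ref{lem:gron} applies to $D$, with $R$ the sum of the integrals of the terms $e^\phi$. By Proposition \ref{prop:fuel}, $[R]_4\le C\|y\|_t^2$, and hence $[D]_2\le C\|y\|_t^2$. Semiconvexity of the rewards gives
$$\tfrac12(J^++J^-)-J\ge-C(1+|\beta_T|_1)\big(\|D\|_T+\|V\|_T^2\big).$$
Taking expectations proves \eqref{semi}.

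Next, take an optimal system at $(\tau(s),x)$. Put $\tilde X=X\circ\tau$, and for $r\in[s,T]$,
$$\tilde W_r=\gamma^{-1/2}(W_{\tau(r)}-W_{\tau(s)}),\qquad\tilde\alpha_r=\alpha_{\tau(r)},\qquad\tilde b_r=\gamma b_{\tau(r)}.$$
Then $\tilde W$ is a Brownian motion for $(\F_{\tau(r)})$, and $\int_s^T\tilde b_rdr=\beta_T$. For $\rho\in\{1/\gamma,1\}$, let $X'$ and $J'$ be the state and reward from $(s,x\circ\tau)$ with noise $\tilde W$ and controls $(\tilde\alpha,\rho\tilde b)$. This system has speed $j$ if $\rho=1/\gamma$, and speed $2j$ if $\rho=1$. Lemma \ref{lem:gron} applies to $D=X'-\tilde X$, with $B_T\le2|\beta_T|_1$ and
\begin{align*}
dR_r={}&\big(\mu(r,\tilde X,\tilde\alpha_r)-\gamma\mu(\tau(r),X,\tilde\alpha_r)\big)dr+\big(\rho\nu(r,\tilde X,\tilde\alpha_r)-\nu(\tau(r),X,\tilde\alpha_r)\big)\tilde b_rdr\\
&+\big(\sigma(r,\tilde X)-\sqrt\gamma\,\sigma(\tau(r),X)\big)d\tilde W_r.
\end{align*}
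Put $e=\Delta(\tau)+|\gamma-1|\sqrt{T-s}+|\rho-1|$. Assumption \ref{B}(ii) and Proposition \ref{prop:fuel} give $[R]_4\le Ce$, and so $[D]_2\le Ce$. The same change of variables in the reward gives
$$|J-J'|\le C(1+|\beta_T|_1)(\|D\|_T+e).$$
Hence $\E J\le\E J'+Ce$. Since $|\gamma-1|(T-s)\le\Delta(\tau)$, the two choices of $\rho$ yield \eqref{tc1} and \eqref{tc2}.
\end{proof}

\begin{lemma}\label{lem:wait}
Let Assumption \ref{B} or \ref{C} hold, and let $k$ be as in Theorem \ref{thm:K}. For $0<\delta\le(T-t)/2$,
\begin{align}
u^j(t,x)&\le\E u^j(t+\delta,X^{t,x})+C\delta/(T-t),\label{w1}\\
u(t,x)&\le\E u(t+\delta,X^{t,x})+C\delta k(t).\label{w2}
\end{align}
\end{lemma}

\begin{proof}
Put $s=t+\delta$. Let $\tau$ be the time change that is the identity on $[0,t]$, constant on $[t,s]$ and affine on $[s,T]$. Its last slope $\gamma$ lies in $[1,2]$. Moreover, $\Delta(\tau)=2\delta$, and $x\circ\tau=x^t$ on $[0,s]$.

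Suppose that Assumption \ref{B} holds, and put $y=\sigma(t,x)(W_{\cdot\vee t}-W_t)$. For $r\in[t,s]$, one has $|\sigma(r,X^{t,x})-\sigma(t,x)|\le L\|X^{t,x}-x^t\|_r+2L\delta$. It follows that
\be\label{euler}
\E\|X^{t,x}-x^t-y\|_s\le C\delta.
\ee
The law of $y$ is symmetric. So \eqref{lip} and \eqref{semi} give $\E u^j(s,X^{t,x})\ge u^j(s,x^t)-C\delta$. Now \eqref{w1} follows from \eqref{tc1}, and \eqref{w2} follows from \eqref{tc2} by letting $j\to\infty$.

Suppose that Assumption \ref{C} holds, and take an optimal system at $(t,x)$. Keep $W$ and $\alpha$, and replace $\beta$ by $\beta'=\rho\,\beta\circ\tau$, where $\rho\in\{1/\gamma,1\}$. This control vanishes on $[t,s]$ and has speed $j$ or $2j$, respectively. Since $r-\delta\le\tau(r)\le r$, it is adapted, and
$$|\beta_T-\beta'_T|+\int_t^T|\beta_r-\beta'_r|dr\le C(\delta+|\rho-1|)|\beta_T|_1.$$
The noise cancels in the difference of the states. By Gronwall's lemma, the same bound holds for $|X_T-X'_T|+\int_0^T|X_r-X'_r|dr$, and hence for $|J-J'|$. Also $\|X'-X^{t,x}\|_s\le C\delta$. Apply Lemma \ref{lem:dpp} to the new system between the times $s$ and $T$, and use \eqref{lip}. The choice $\rho=1/\gamma$ gives \eqref{w1}. The choice $\rho=1$ gives \eqref{w2} as $j\to\infty$.
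\end{proof}

\pf{Theorem \ref{thm:K}}
By \eqref{lip}, \eqref{super} and \eqref{w2},
\be\label{holder}
|u(t,x)-u(s,x^t)|\le C\sqrt{s-t}
\ee
whenever $0\le s-t\le(T-t)/2$. Summing over times that halve the distance to $T$ extends this to all $t\le s<T$. Together with \eqref{lip}, it shows that $u$ is continuous on $[0,T)\times C^d$ and that $u(t,x)$ converges as $t\uparrow T$. By \eqref{face}, $\hat h(x)$ exists and equals this limit. Since $H(t,x)\ge h(x^t)$, one has $\hat h\ge h$.

Let $(Y^j,Z^j)$ solve \eqref{jBSDE} from $(0,x_0)$, and put $\kappa^j_t=(p^j-p)(t,X,Z^j_t)$. By \eqref{w1},
$$
\E\Big[\int_t^{t+\delta}p^j(s,X,Z^j_s)ds\,\Big|\,\F_t\Big]=Y^j_t-\E[Y^j_{t+\delta}\mid\F_t]\le\frac{C\delta}{T-t}.
$$
Divide by $\delta$ and let $\delta\to0$. Since $|Z^j|\le C$, we obtain from \eqref{pj} that
\be\label{kj}
0\le\kappa^j_t\le\frac C{T-t},\qquad q(t,X,Z^j_t)\le\frac C{j(T-t)},\qquad\kappa^j_t=0\mbox{ if }q(t,X,Z^j_t)\le0.
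\ee
For $S<T$, It\^o's formula gives
$$
\E\int_0^S|Z^j_t-Z^m_t|^2dt\le\E|Y^j_S-Y^m_S|^2+C_S\,\E\int_0^S|Y^j_t-Y^m_t|dt.
$$
The right side tends to zero as $j,m\to\infty$, because $Y^j_t\uparrow u(t,X)$ boundedly. So $Z^j$ converges in $L^2(dt\times d\p)$ to a process $Z$ with $|Z|\le C$. Along a subsequence, it converges almost everywhere, and $\kappa^j$ converges weakly in $L^2([0,S]\times\Omega)$, for each $S<T$, to a predictable process $\kappa\ge0$.

By \eqref{kj}, $q(t,X,Z_t)\le0$. At almost every point where $q(t,X,Z_t)<0$, one has $\kappa^j_t=0$ for all large $j$ in the subsequence. By dominated convergence, $\kappa=0$ almost everywhere on this set. Passing to the limit in the BSDE, we find that $Y_t:=u(t,X)$ satisfies
$$
Y_t=Y_0-\int_0^t\big(p(s,X,Z_s)+\kappa_s\big)ds+\int_0^tZ_sdW_s,\qquad t<T.
$$
Repeating the differentiation argument with \eqref{w2} gives $\kappa_t\le Ck(t)$. In particular, $\int_0^T\kappa_tdt$ is bounded.

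We have $Y_{T-}=\hat h(X)$. With $Y_T=h(X)$ and $K$ as in the statement, $(Y,Z,K)$ is therefore a supersolution. If $(Y',Z',K')$ is another one, then $p=p^j$ along $Z'$ by \eqref{pj}. The comparison theorem gives $Y'\ge Y^j$ for all $j$, and hence $Y'\ge Y$.
\qed

\subsection*{Smooth fit}

\pf{Theorem \ref{thm:Z}}
For $\tau$ and $s$ as in Lemma \ref{lem:semi}, one has
\be\label{tc}
|u(\tau(s),x)-u(s,x\circ\tau)|\le C\Delta(\tau)/\sqrt{T-s}.
\ee
Indeed, if $\dot\tau$ is bounded away from zero, this follows from \eqref{tc2} applied to $\tau$ and $\tau^{-1}$, since $\Delta(\tau^{-1})=\Delta(\tau)$. In general, approximate $\tau$ by $(1-\eps)\tau+\eps\,{\rm id}$ and use the continuity of $u$.

Fix $S<T$, $t\le S$, $x\in C^d$ and $\delta\le(T-S)/4$. In the rest of this proof, constants may depend on $S$. For a continuous $w:[0,\delta]\to\R^n$ with $w_0=0$, let $x\oplus_tw$ be the path that equals $x$ on $[0,t]$ and $x_t+\sigma(t,x)w_{(r-t)\wedge\delta}$ at times $r\ge t$. Put
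$$\psi(w)=u(t+\delta,x\oplus_tw)-u(t,x).$$
This functional is Lipschitz and satisfies the semiconvexity inequality \eqref{semi}. Let $B$ be a Brownian motion on $[0,\delta]$. By \eqref{tc}, \eqref{super} and \eqref{euler},
\be\label{psi}
\psi(0)\ge-C\delta,\qquad\E\psi(B)\le C\delta.
\ee

{\it Step 1: $\psi$ is almost linear.}
For each $w$, the function $r\mapsto\psi(rw)+Cr^2\|w\|_\delta^2$ is convex. Hence
$$\psi'(w):=\lim_{r\downarrow0}\frac{\psi(rw)-\psi(0)}r\le\psi(w)-\psi(0)+C\|w\|_\delta^2.$$
The map $\psi'$ is Lipschitz and positively homogeneous, and by \eqref{semi} it is convex. By the Hahn--Banach theorem, it dominates a continuous linear functional $\ell$. The Riesz theorem and integration by parts give $\ell(w)=\int_0^\delta m_rdw_r$ for a function $m$ of bounded variation. By \eqref{lip}, $|m|$ is bounded by a constant that does not depend on $S$.

Put $\chi=\psi-\ell$. By \eqref{psi}, $\chi(w)\ge-C(\delta+\|w\|_\delta^2)$ and $\E\chi(B)\le C\delta$. So
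\be\label{chi}
\E|\chi(B)|\le C\delta.
\ee
Let $v$ be absolutely continuous with $v_0=0$ and $\int_0^\delta|\dot v_r|^2dr\le1$. The event $G=\{|\int_0^\delta\dot v_r\cdot dB_r|\le1\}$ has probability at least $1/2$. By the Cameron--Martin formula, $\E[1_G|\chi(v\pm B)|]\le e^2\,\E|\chi(B)|$. Integrate the inequality
$$2\chi(v)\le\chi(v+B)+\chi(v-B)+C\|B\|_\delta^2$$
over $G$. This gives $\chi(v)\le C\delta$. Since $\|v\|_\delta^2\le\delta$, we conclude that
\be\label{cm}
|\psi(v)-\ell(v)|\le C\delta.
\ee

{\it Step 2: construction of $z$.}
For $i\le n$, let $v^{\delta,i}_r=re_i/\sqrt\delta$, $r\in[0,\delta]$, and define
$$z_i^\delta(t,x)=\delta^{-1/2}\big(u(t+\delta,x\oplus_tv^{\delta,i})-u(t,x)\big).$$
With $\bar m=\delta^{-1}\int_0^\delta m_rdr$, estimate \eqref{cm} gives $|z^\delta(t,x)-\bar m|\le C\sqrt\delta$. The ramps $v^{\delta/4,i}$ and $v^{\delta,i}/2$ have the same height. So the corresponding paths differ by a piecewise linear time change of size $3\delta/2$. By \eqref{tc},
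$$|z_i^{\delta/4}(t,x)-2\delta^{-1/2}\psi(v^{\delta,i}/2)|\le C\sqrt\delta.$$
Using \eqref{cm} for $v^{\delta,i}/2$, we get $|z^{\delta/4}-z^\delta|\le C\sqrt\delta$. From now on, let $\delta$ be a power of $1/4$. Then $z^\delta$ converges, as $\delta\to0$, to a functional $z$ that does not depend on $S$, and
\be\label{zd}
|z(t,x)-z^\delta(t,x)|+|z(t,x)-\bar m|\le C\sqrt\delta.
\ee
The bound on $m$ shows that $z$ is bounded on $[0,T)\times C^d$.

{\it Step 3: H\"older continuity.}
By \eqref{lip}, $|z^\delta(t,x)-z^\delta(t,y)|\le C\delta^{-1/2}\|x-y\|_t$. Let $t<s\le S$ with $s-t\le(T-S)/4$. Then $|\sigma(s,x^t)-\sigma(t,x)|\le2L(s-t)$. Up to an error $C(s-t)$, the path $x^t\oplus_sv^{\delta,i}$ is thus obtained from $x\oplus_tv^{\delta,i}$ by inserting a constant piece of length $s-t$. So \eqref{tc} gives
$$|z^\delta(t,x)-z^\delta(s,x^t)|\le C\delta^{-1/2}(s-t).$$
With $D=|t-s|+\|x^t-y^s\|_T$, it follows that
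$$|z(t,x)-z(s,y)|\le C\big(\sqrt\delta+D/\sqrt\delta\big).$$
If $D$ is small, choose $\delta$ comparable to $D$. Otherwise, use the boundedness of $z$.

{\it Step 4: identification of $Z$.}
Fix $t\le S$ and work under a regular conditional probability given $\F_t$, with $x=X^t$ and $B=W_{t+\cdot}-W_t$. By \eqref{euler} and \eqref{chi}, $\E|Y_{t+\delta}-Y_t-\ell(B)|\le C\delta$. By Theorem \ref{thm:K}, the drift of $Y$ on $[t,t+\delta]$ is bounded. So
$$U=\int_0^\delta(Z_{t+r}-m_r)dB_r$$
satisfies $\|U\|_{L^1}\le C\delta$. Since its integrand is bounded, also $\|U\|_{L^4}\le C\sqrt\delta$. H\"older's inequality gives $\|U\|_{L^2}\le C\delta^{2/3}$. By It\^o's isometry and \eqref{zd},
$$\E\Big|\frac1\delta\int_t^{t+\delta}Z_rdr-z(t,X)\Big|^2\le C\delta^{1/3}.$$
This bound then holds unconditionally as well. Lebesgue's differentiation theorem completes the proof.
\qed

\subsection*{Uniqueness and optimal controls}

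\pf{Theorem \ref{thm:U}}
Let $(Y,Z,\kappa)$ be a tame flat solution. Put $\Gamma=\{q(t,X,Z_t)=0\}$ and $M'=\|\xi\|_{L^\infty}+T\sup|f|$. Fix $\eps,\Lambda>0$. Define $\alpha$ and $b$ by the rule before Theorem \ref{thm:control}, but with speed $(\Lambda+\zeta_t)/\eps$ on $\Gamma$ instead of $j$. For $\theta=\tilde\mu+\tilde\nu b$, the variable $\int_0^T|\theta_t|^2dt$ has all exponential moments. So the stochastic exponential of $\int\theta\cdot dW$ defines an equivalent probability $\Q$ whose density has all moments. Put
$$J_t=\E^\Q\Big[\xi+\int_t^T(f+gb)ds\,\Big|\,\F_t\Big],\qquad V_t=\E^\Q\Big[\int_t^T|b_s|_1ds\,\Big|\,\F_t\Big]<\infty.$$

Let $(Y',Z',K')$ be any supersolution with terminal value $\xi$. Then $\int Z'(dW-\theta ds)$ is a $\Q$-martingale. The constraint gives $p(s,X,Z'_s)-Z'_s\theta_s\ge f+gb$. Hence $Y'_t\ge J_t$. The same argument with $b=0$ shows that $Y\ge-M'$.

For the flat solution, the choice of $\alpha$ and $b$ gives
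\begin{align*}
p+\kappa-Z\theta-f-gb&=1_\Gamma(\kappa+p-f-Z\tilde\mu)\\
&\le C1_\Gamma(1+k_0+\zeta)\le C\eps|b|_1+C(1+k_0-\Lambda)^+.
\end{align*}
With $r(\Lambda)=\int_0^T(1+k_0(s)-\Lambda)^+ds$, we obtain
$$Y_t\le J_t+C\eps V_t+Cr(\Lambda).$$
Since $J_t\le M'-cV_t$ and $Y_t\ge-M'$, it follows for small $\eps$ that $V_t\le C(1+r(\Lambda))$. Therefore
\be\label{near}
J_t\le Y_t\le J_t+C(\eps+r(\Lambda))\le Y'_t+C(\eps+r(\Lambda)).
\ee
Let $\eps\to0$ and $\Lambda\to\infty$ to get $Y\le Y'$.

A minimal supersolution is unique, because $Y$ determines $Z$ and $K$. Finally, Theorem \ref{thm:K} provides a tame flat solution for $\xi=\hat h(X)$, once $Y_T$ is replaced by $Y_{T-}$.
\qed

\pf{Theorem \ref{thm:control}}
(a) Apply \eqref{near} with $\xi=\hat h(X)$, $\zeta=0$, $k_0=Ck$ and $\eps=\Lambda/j$. Under Assumption \ref{B}, one has $r(\Lambda)\le C/\Lambda$, and we take $\Lambda=\sqrt j$. Under Assumption \ref{C}, we take a fixed $\Lambda$ with $r(\Lambda)=0$. This proves the upper bound for large $j$, and enlarging $C$ covers the others. The lower bound $J_0\le Y_0$ holds for every $j$.

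(b) Let $J$ be the reward of $(\alpha,\beta)\in{\cal A}$. We claim that along $X^{\alpha,\beta}$, one has $q\le0$ on $[0,T)$ and
\be\label{gap}
Y_0-\E J\ge\E\Big[\int_0^T(p-f-z\tilde\mu)dt-\int_0^T(g+z\tilde\nu)d\beta_t\Big].
\ee
Both terms on the right are then nonnegative, so (b) follows.

All integrands in \eqref{gap} and in $J$, as well as $\mu$, $\nu$ and $q(t,x,z(t,x))$, are bounded and continuous on $[0,T)\times C^d\times A$. This follows from Theorem \ref{thm:Z} and the assumptions. If $\beta$ has bounded speed, the claim follows from Theorems \ref{thm:K} and \ref{thm:Z} by the change of measure in the proof of Lemma \ref{lem:dpp}.

We reduce to this case in three steps. First, by dominated convergence, we may stop $\beta$ when $|\beta|_1$ reaches a large level. Second, we approximate $\alpha$ by predictable $A$-valued processes that are constant between deterministic times, in measure with respect to $(dt+d|\beta_t|_1)d\p$. Third, for such an $\alpha$, we replace each $\beta^i_t$ by
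\be\label{slow}
\min_{s\le t}\{\beta^i_s+j(t-s)\}.
\ee
This process is adapted, nondecreasing and $j$-Lipschitz, and it increases uniformly to $\beta^i$ as $j\to\infty$.

In the last two steps, apply Lemma \ref{lem:gron} to the difference of the states. The remainder $R$ is the change in $\int\mu\,dt+\int\nu\,d\beta$ along the limiting state. It is bounded and tends to zero uniformly in probability. In the third step, this holds because the integrand is piecewise continuous and $d\beta$ has no atoms. So the states converge uniformly in probability. For the same reasons, all integrals in \eqref{gap} and in $J$ converge boundedly in probability. This proves the claim.
\qed

\pf{Example \ref{ex:sing}}
The constraint is $Z\ge-1$. A minimal supersolution exists by \cite[Theorem 4.2]{Peng}, which requires a Lipschitz driver, a Lipschitz constraint function and the existence of one supersolution. We now construct one.

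For $y\ge0$, let $P(t,y)=\E(\overline W_{1-t}-y)^+$. Then $0\le P\le1$ and $P(1,y)=0$. For $t<1$, one has $P_t+\frac12P_{yy}=0$, $P_y(t,0)=-1$, and $-1<P_y(t,y)<0$ if $y>0$. With $\varphi(m)=1\wedge2(1-m)^+$, put
$$Y'_t=-4(\overline W_t\wedge1)-\varphi(\overline W_t)P(t,\overline W_t-W_t).$$
It\^o's formula gives $dY'=Z'dW-dK'$, where $Z'=\varphi P_y\ge-1$ and
$$dK'_t=\big(4+\varphi'(\overline W_t)P(t,0)-\varphi(\overline W_t)\big)1_{\{\overline W_t<1\}}d\overline W_t\ge0.$$
Since $Y'_1=h(W)$, this is a supersolution, and so $Y\le Y'$.

Conversely, suppose that $\overline W_t\le1/2$. Reflecting the state downwards at the level $\overline W_t$ from time $t$ on has conditional expected reward $-4\overline W_t-P(t,\overline W_t-W_t)=Y'_t$. Approximating this control as in \eqref{slow} gives $Y_t\ge u(t,W)\ge Y'_t$. Hence $Y=Y'$ until $\overline W$ reaches $1/2$. Up to that time, $K=3\overline W$, and $Z_t>-1$ whenever $W_t<\overline W_t$.
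\qed

\pf{Example \ref{ex:nonu}}
The constraint is $Z\le c$. Let $V$ be the Brownian bridge given by $dV_t=-V_t(1-t)^{-1}dt+dW_t$ and $V_0=1$. In the time $s=-\log(1-t)$, the process $U_s=V_t/\sqrt{1-t}$ satisfies $dU=-\frac12U\,ds+dB$ for a Brownian motion $B$. Since $U$ is recurrent, the first zero $\vartheta$ of $V$ occurs before time $1$. So
$$Y_t=cV_{t\wedge\vartheta},\qquad Z_t=c1_{\{t\le\vartheta\}},\qquad\kappa_t=\frac{cV_t}{1-t}1_{\{t\le\vartheta\}}$$
satisfy \eqref{flat} with $\xi=0$. Moreover, $\int_0^1\kappa_t^2dt=c^2\int_0^\varrho U_s^2ds$, where $\varrho$ is the first zero of $U$.

Put $F(v)=e^{v^2/32}(2-e^{-v})$. For $v\ge0$, one has $F\ge1$ and
$$
\frac12F''-\frac v2F'+\frac{v^2}{128}F\le\Big(\frac1{32}\Big(1-\frac{v^2}4\Big)-\frac{e^{-v}}4\Big)F\le0,
$$
where the last inequality uses $e^2<8$. So $F(U_s)\exp(\frac1{128}\int_0^sU_r^2dr)$, stopped at $\varrho$, is a supermartingale. Hence $\E\exp(\frac1{128}\int_0^\varrho U_s^2ds)\le F(1)$, which also gives the square integrability required of a supersolution.
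\qed

\begin{thebibliography}{99}

\bibitem{BSW} V.E. Bene\v s, L.A. Shepp and H.S. Witsenhausen (1980). Some solvable stochastic control problems. {\it Stochastics} 4.

\bibitem{BCH} B. Bouchard, P. Cheridito and Y. Hu (2018). BSDE formulation of combined regular and singular stochastic control problems. arXiv:1801.03336.

\bibitem{BEM} B. Bouchard, R. Elie and L. Moreau (2018). Regularity of BSDEs with a convex constraint on the gains-process. {\it Bernoulli} 24. arXiv:1409.5369.

\bibitem{BLT} B. Bouchard, G. Loeper and X. Tan (2021). Approximate viscosity solutions of path-dependent PDEs and Dupire's vertical differentiability. arXiv:2107.01956.

\bibitem{BCS} M. Broadie, J. Cvitani\'c and H.M. Soner (1998). Optimal replication of contingent claims under portfolio constraints. {\it Rev. Financ. Stud.} 11.

\bibitem{CEK} J.-F. Chassagneux, R. Elie and I. Kharroubi (2015). When terminal facelift enforces delta constraints. {\it Finance Stoch.} 19.

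\bibitem{CQ} X. Chen and S. Qian (2026). Regularity of concave singular control value functions. arXiv:2609.23028.

\bibitem{CKS} J. Cvitani\'c, I. Karatzas and H.M. Soner (1998). Backward stochastic differential equations with constraints on the gains-process. {\it Ann. Probab.} 26.

\bibitem{EMP} R. Elie, L. Moreau and D. Possama\"i (2018). On a class of path-dependent singular stochastic control problems. {\it SIAM J. Control Optim.} 56. arXiv:1701.08861.

\bibitem{EKPPQ} N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M.C. Quenez (1997). Reflected solutions of backward SDE's, and related obstacle problems for PDE's. {\it Ann. Probab.} 25.

\bibitem{EPQ} N. El Karoui, S. Peng and M.C. Quenez (1997). Backward stochastic differential equations in finance. {\it Math. Finance} 7.

\bibitem{Evans} L.C. Evans (1979). A second order elliptic equation with gradient constraint. {\it Comm. Partial Differential Equations} 4.

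\bibitem{IK} H. Ishii and S. Koike (1983). Boundary regularity and uniqueness for an elliptic equation with gradient constraint. {\it Comm. Partial Differential Equations} 8.

\bibitem{Krylov} N.V. Krylov (1980). {\it Controlled Diffusion Processes}. Springer.

\bibitem{Lions} P.-L. Lions (1983). Optimal control of diffusion processes and Hamilton--Jacobi--Bellman equations III: Regularity of the optimal cost function. In {\it Nonlinear Partial Differential Equations and Their Applications, Coll\`ege de France Seminar}, Vol. V. Pitman.

\bibitem{Peng} S. Peng (1999). Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob--Meyer's type. {\it Probab. Theory Related Fields} 113.

\bibitem{SS} H.M. Soner and S.E. Shreve (1989). Regularity of the value function for a two-dimensional singular stochastic control problem. {\it SIAM J. Control Optim.} 27.

\end{thebibliography}

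\end{document}
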